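# Iterated-Logarithm Budget Bounds for Retaining the Optimum in Noisy Tabu Search with a Predetermined Budget Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under simulation noise, tabu search (TS) can encounter the optimal solution and later lose it. Yu, Lahrichi and Matta reduce this risk by optimizing the allocation within an iteration, while keeping one best-known solution and a constant budget per iteration. We determine how far any such policy can go. Outputs are normal with variance at most σ², the optimum is separated from the other solutions by a known gap Δ, and the budgets of the T iterations are fixed in advance. The policy may keep an archive of m solutions. Consider a forced search path with bounded neighborhoods, each containing a solution that appears in no other. For fixed m and δ < 1/(m+1), we prove that the least average budget per iteration that retains the optimum with probability 1−δ is asymptotic to σ² ln⁽ᵐ⁾T/(2Δ²), where ln⁽ᵐ⁾ is the m-fold logarithm. On such paths, a sufficiently large constant budget requires an archive of size Θ(log\* T). With one best-known solution and a budget of o(ln T), every policy loses the optimum with worst-case probability tending to one. A variant of our procedure works for arbitrary search rules with asymptotically four times the budget.

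*Keywords:* tabu search; simulation optimization; budget allocation; ranking and selection; lower bounds.

## 1. Introduction

Tabu search (TS), introduced by Glover (1986), moves from a solution to one of its neighbors and forbids the reversal of recent moves. It is designed to leave good solutions behind. Its output is therefore a separately stored best-known solution.

When solutions are evaluated by simulation, Yu et al. (2023) distinguish two ways in which TS can fail. Noise may steer the search away from the optimum, or the search may reach the optimum without recognizing it. Their policy, TSOCBA, divides the budget of an iteration among the neighbors and the best-known solution, with the aim of maximizing the probability of a correct move. In their inventory experiment, it visits the optimum within 100 iterations with estimated probability 0.994, but holds it at the end with probability 0.074 (their Table 2). They also ask whether a constant budget per iteration is the right choice.

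This article studies the second kind of failure. We ask whether it can be removed by a better allocation within iterations, by a better predetermined schedule across iterations, or by storing more solutions. We assume normal outputs with variance at most σ² and a known gap Δ between the optimum and all other solutions. There are two contributions.

1. We prove a lower bound for every sampling rule and every predetermined schedule. It holds on forced paths, such as TS on a line. With a fixed number m of stored solutions and a loss probability δ < 1/(m+1), the average budget per iteration must be at least (1−o(1))σ² ln⁽ᵐ⁾T/(2Δ²).

2. For bounded neighborhoods, we give a procedure that attains this bound, including the constant, with exactly m stored solutions and a constant schedule. When m ≥ 2, it requires that the moves do not depend on the samples used to manage the stored solutions. A variant removes this requirement at asymptotically four times the budget.

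In this setting, no predetermined schedule improves on the constant one to first order, whereas each additional stored solution applies one more logarithm to the required budget.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 gives the bounds, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature review

We first review budget allocation in ranking and selection (R&S), then selection during a search, and finally selection with limited memory.

Chen et al. (2000) and Glynn and Juneja (2004) derived allocations for a fixed set of alternatives, and Yu et al. (2023) extended this approach to one TS move. Degenne (2023) and Goldberger (2026) showed that adaptive policies cannot, in general, attain the best static error exponent on all instances. These results concern a single selection as its budget grows. Our question concerns a growing number of iterations.

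Boesel et al. (2003) apply R&S after a search, and Hong and Nelson (2007) select among systems that are revealed sequentially. In both, the sample sizes depend on the data. Eckman and Henderson (2016) showed that reusing search data can invalidate selection guarantees, which is why our tests use fresh samples. Soykan et al. (2025) combined a tabu list with an elite memory and evaluated the method experimentally.

The closest work is on streaming bandits, where T alternatives arrive in order and a discarded alternative cannot be sampled again. For Bernoulli outputs with known gap Δ, Assadi and Wang (2020, Theorem 1) find the best alternative with probability 1−δ using O(TΔ⁻² ln(1/δ)) samples and one stored alternative. Jin et al. (2021) obtain a corresponding result for approximate selection. Memory therefore has no effect on the order of the total budget in that model. However, these algorithms may spend many samples on a single arrival, at a time determined by the data.

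Maiti et al. (2020), building on a multilevel algorithm of Assadi and Wang, use O(m) stored alternatives and O(T ln⁽ᵐ⁾T) samples at fixed accuracy and confidence. This matches the lower bound of Agarwal et al. (2017) for algorithms with m *rounds of adaptivity*. That lower bound does not apply to fully sequential policies such as those studied here.

Our procedure takes the idea of levels with tower-like lengths from these works. The new parts of the upper bound are its leading constant and its hard limit on every iteration with exactly m stored solutions. Our lower bound uses a device from change detection (Lai, 1998): find a window in which an alarm is unlikely, and change the distribution there. We nest such windows so that they block the stored positions one at a time. To our knowledge, the resulting trade-off between memory and a predetermined budget is new.

## 3. Problem formulation

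We minimize $y(x)=\mathbb E[Y(x)]$ over a finite set $\Theta$.

**Assumption 1.** *All observations are independent, and $Y(x)\sim\mathcal N(y(x),\sigma^2(x))$ with $0<\sigma(x)\le\sigma$.*

**Assumption 2.** *There is a solution $x^*$ such that $y(x)\ge y(x^*)+\Delta$ for all $x\ne x^*$.*

The positive numbers $\sigma$ and $\Delta$ are known. We use the following notation.

- $d=\Delta/\sigma$, and $\Phi$ is the standard normal distribution function.
- $T$ is the number of iterations.
- $N_t$ is the neighborhood evaluated in iteration $t$, with $1\le|N_t|\le k$. The initial solution is counted in $N_1$.
- $E_t$ is the set of solutions stored after iteration $t$, called the *archive*, with $E_0=\emptyset$.
- $\ln^{(0)}T=T$, $\ln^{(j+1)}T=\ln\ln^{(j)}T$, and $\log^*T=\min\{j:\ln^{(j)}T\le1\}$.

### 3.1. Tabu search

A *search rule* determines $N_t$ from the history before iteration $t$, possibly using independent randomization. This covers the usual choices of tabu list and aspiration criterion. The lower bounds need only a simple case.

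**Definition 1.** *The search path is* forced *if $N_1,\dots,N_T$ are deterministic and each $N_t$ contains a solution $u_t$ that belongs to no other neighborhood on the path.*

For example, run TS from 0 on $\{0,\dots,T\}$ with moves $\pm1$. Remove recently visited solutions from the neighborhood, as Yu et al. do in their experiments. The path is then forced, with $u_t=t$. On a forced path, noise cannot misdirect the search, so only the second kind of failure remains.

### 3.2. The budget allocation problem

**Definition 2.** *Let $m,n$ be positive integers. An $(m,n)$-policy fixes nonnegative integers $n_1,\dots,n_T$ in advance, with $\sum_t n_t\le nT$. In iteration $t$, it takes at most $n_t$ observations from solutions in $N_t\cup E_{t-1}$. It then chooses $E_t\subseteq N_t\cup E_{t-1}$ with $|E_t|\le m$.*

Each choice of a sample or an archive may be randomized and may depend on the entire history. The policy may remember all past observations. TS with equal allocation, with OCBA or with TSOCBA is a $(1,n)$-policy, whose archive is the best-known solution.

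The *probability of loss* is

$$\mathrm{PL}=P\Big(x^*\in\bigcup_{t\le T}N_t,\ \ x^*\notin E_T\Big).$$

A policy is *$\delta$-reliable* if $\mathrm{PL}\le\delta$ on every instance satisfying Assumptions 1 and 2. The problem is to determine the pairs $(m,n)$ for which such a policy exists.

## 4. Simulation budget allocation

All asymptotic statements are for $T\to\infty$ with $d$ and $k$ fixed.

### 4.1. Limits of any allocation policy

**Theorem 1.** *Suppose an $(m,n)$-policy is $\delta$-reliable on a forced path.*

*(a) For fixed $m$, uniformly over $n$, the path and the policy,*

$$\delta\ \ge\ \frac{Q}{1+mQ}-o(1),\qquad Q=\Phi\Big(\sqrt{2\ln^{(m)}T}-2d\sqrt n\Big).$$

*(b) Let $r\ge2$ be an integer and $K=(n+r)(r^2d^2+2)+2\ln r$. If $\ln^{(r-1)}T\ge16K^2$, then $m\ge(1-\delta)r-1$.*

*(c) If $m=1$, then for every integer $M$ with $1\le M\le T/2$,*

$$1-\delta\ \le\ \frac1M+\frac{M^{3/2}e^{nM^2d^2}}{\sqrt T}.$$

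*Proof.* See Appendix A for (a) and (b), and Appendix B for (c). □

**Remark 1.** The idea behind (a) and (b) is as follows. A solution that may be optimal must usually be kept to the end, so there is a window in which it is almost never discarded. If this window has length of order $(\ln T)/n$, its samples cannot overturn that decision, even when better solutions appear. One archive position is blocked throughout the window. The argument then repeats inside it.

**Remark 2.** The theorem also constrains data-dependent budgets. A policy that never takes more than $n$ observations in an iteration is an $(m,n)$-policy. For such policies the bounds apply to the peak budget.

### 4.2. Sequential budget allocation procedure

The archive consists of slots $1,\dots,m$, where $m\le\log^*T$. A solution enters slot 1 and moves up after surviving for a prescribed time. Evidence for each promotion is collected gradually during that time.

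Choose $\gamma\in(0,1)$ and $z\ge0$, and set

$$R_1=\big\lceil\max\{2,\ \ln(2/\gamma),\ \ln^{(m-1)}T\}\big\rceil,\qquad R_{j+1}=\lceil e^{R_j}\rceil,\qquad A_j=2^jR_j,$$

$$c=\sqrt{2\ln(A_1/\gamma)},\qquad s_1=\Big\lceil\frac{(c+2/c+z)^2}{4d^2}\Big\rceil,\qquad s_2=\Big\lceil\frac{(c+z)^2}{2d^2}\Big\rceil,$$

$$a_0=\lceil2s_1c^4\rceil,\qquad s_0=\Big\lceil\frac4{d^2}\ln\frac{k+a_0}\gamma\Big\rceil,\qquad s=\Big\lceil\frac{12}{d^2}\Big\rceil.$$

**Algorithm 1: Iteration $t$ of the archive procedure**

1. **Screening.** Take $s_0$ samples of each solution in $N_t$. The *nominee* $u$ is the solution with the smallest mean of these samples.
2. **Duel sampling.** Let $j$ be the unique positive integer with $t\equiv2^{j-1}\pmod{2^j}$. If $j<m$ and slots $j$ and $j+1$ are occupied, take $s$ level-$j$ duel samples of each occupant.
3. **Entry.** If $u$ is already stored, leave the archive unchanged. Otherwise, put $u$ in slot 1 if that slot is empty. If it is occupied by $v$, apply an entry test, keep the winner in slot 1, and discard the loser.
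4. **Promotion.** For $j=m-1,\dots,1$, check whether the occupant of slot $j$ entered that slot in iteration $t-A_j$. If so, remove it from slot $j$, and move it to slot $j+1$ if that slot is empty. If slot $j+1$ is occupied, compare the two solutions by their level-$j$ duel samples from the last $A_j$ iterations. Keep the one with the smaller mean in slot $j+1$, and discard the other.

One of the following entry tests is used throughout the run. Every batch of samples is fresh.

**Test I.** In every iteration, before Step 3, the occupant $v$ of slot 1 receives $s_0$ *monitoring* samples. Its age is $t$ minus the iteration in which it entered.

- If its age is less than $a_0$, take $s_0$ samples of $u$. Then $u$ wins if their mean is below the mean of the current iteration's monitoring samples.
- Otherwise, let $\hat y(v)$ be the mean of the first $a_0s_0$ monitoring samples of this stay. Take $s_1$ samples of $u$, with mean $\bar Y_u$. Then $u$ wins if

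$$\bar Y_u<\hat y(v)+\Delta-\frac{\sigma(c+1/c)}{\sqrt{s_1}}.\tag{1}$$

**Test II.** Take $s_2$ samples of each of $u$ and $v$. Then $u$ wins if

$$\bar Y_u-\bar Y_v<\Delta-c\sigma\sqrt{2/s_2}.\tag{2}$$

A search rule is *decoupled* if it depends only on the screening samples and its own randomization. Forced paths are decoupled. So is a TS that chooses its moves and records its numerical aspiration level from the screening means.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 stores at most $m$ solutions and satisfies $\mathrm{PL}\le\Phi(-z)+4\gamma$ in each of the following cases.*

*(a) Test I is used, and either $m=1$ or the search rule is decoupled. Each iteration takes at most $s_1+(k+2)s_0+2s$ samples.*

*(b) Test II is used, with any search rule. Each iteration takes at most $2s_2+ks_0+2s$ samples.*

*Proof.* See Appendix C. □

**Remark 3.** To return a single solution, sample each member of $E_T$ another $\lceil4d^{-2}\ln(m/\gamma)\rceil$ times and choose the smallest mean. This cost is paid once. By inequality (C.1), it adds at most $\gamma$ to the error probability.

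### 4.3. Optimal budget and archive size

**Corollary 1.** *Consider forced paths with $|N_t|\le k$, under Assumptions 1 and 2.*

*(a) Fix $m$ and $0<\delta<1/(m+1)$. The least $n=n^*$ for which a $\delta$-reliable $(m,n)$-policy exists satisfies*

$$\Phi^{-1}\Big(1-\frac{\delta}{1-m\delta}\Big)-o(1)\ \le\ 2d\sqrt{n^*}-\sqrt{2\ln^{(m)}T}\ \le\ \Phi^{-1}(1-\delta)+o(1).$$

*In particular,*

$$n^*=\frac{\sigma^2}{2\Delta^2}\ln^{(m)}T+O\Big(\sqrt{\ln^{(m)}T}\Big).$$

*(b) Fix $\delta\in(0,1)$ and a sufficiently large constant $n$, depending only on $k,d,\delta$. The least $m=m^*$ for which a $\delta$-reliable $(m,n)$-policy exists satisfies*

$$(1-\delta)\log^*T-O(\ln\log^*T)\ \le\ m^*\ \le\ \log^*T.$$

*(c) Every $\delta$-reliable $(1,n)$-policy has $1-\delta=O(\sqrt{n/\ln T})$.*

*For arbitrary search rules, the upper bound in (b) still holds, and a budget of $(2+o(1))\sigma^2\Delta^{-2}\ln^{(m)}T$ suffices in (a).*

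*Proof.* See Appendix D. □

**Remark 4.** Part (c) applies to TSOCBA and to every refinement of it that keeps one best-known solution and a predetermined schedule. With $n=o(\ln T)$, their worst-case probability of loss on a forced path tends to one.

**Remark 5.** With the parameters used for part (a), almost all the budget is reserved for the nominee. The threshold in (1) is $\hat y(v)-\Delta+o(1)$. An established occupant is thus replaced only by a nominee that appears better by nearly the full gap.

## 5. Discussion

The lower bounds tolerate overlapping neighborhoods. Suppose the path is deterministic and splits into blocks of $w$ iterations, each containing a solution that appears in no other block. Merging each block into one iteration gives an $(m,wn)$-policy on a forced path of length $T/w$. Theorem 1 then applies with these parameters.

The bounds do not say that every TS application needs this budget. A search that returns to the optimum many times may need less. Algorithm 1 also protects only an optimum that the search encounters, and gives no guarantee of reaching it. Finally, iterated logarithms grow so slowly that, for $m\ge2$, the lower-order terms can dominate at practical horizons. We make no claim about numerical performance.

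## 6. Conclusions

We studied the budget that noisy TS needs to retain an optimum, assuming normal outputs, a known gap and a predetermined schedule. On forced paths with bounded neighborhoods, the answer for fixed $m$ and $\delta<1/(m+1)$ is asymptotically $\sigma^2\ln^{(m)}T/(2\Delta^2)$ samples per iteration. Within this model, no allocation rule removes the factor $\ln T$ when one solution is stored, while a second stored solution reduces it to $\ln\ln T$.

Two questions remain open. One is the sharp budget when $\delta\ge1/(m+1)$. The other is whether the factor four is necessary when $m\ge2$ and the moves may depend on the archive.

## Appendix A. Proof of Theorem 1(a) and (b)

All variances are $\sigma^2$. Give each solution an independent sequence of observations, which the policy reads in order. Definition 1 has two consequences that we use throughout. The solution $u_t$ cannot be sampled before iteration $t$. If $u_t\notin E_{t'}$ for some $t'\ge t$, then it is absent from all later archives.

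### A.1. Nested windows

Fix $r\ge2$ and $\varepsilon\in(0,1)$, and put

$$B=n+r,\qquad K=B(r^2d^2+2)+2\ln(1/\varepsilon).$$

Let $L_1=T,L_2,\dots,L_r$ be positive integers with $L_j\ge2BL_{j+1}$. We construct intervals $W_1\supset\dots\supset W_r$ of iterations with $|W_j|=L_j$. Write $t_j=\min W_j$ and $v_j=u_{t_j}$. The construction will give $t_1<\dots<t_r$.

Start with $W_1=\{1,\dots,T\}$. Let $y_1(v_1)=-\Delta$, and let $y_1=0$ elsewhere. Given $W_{j+1}$, define

$$y_{j+1}(x)=\begin{cases}-(j+1)\Delta,&x=v_{j+1},\\-j\Delta,&x=u_t\text{ with }t\in W_{j+1}\setminus\{t_{j+1}\},\\y_j(x),&\text{otherwise.}\end{cases}$$

Each $y_j$ satisfies Assumption 2 with optimum $v_j$. Let $P_j$ be the corresponding law. For $j<r$, let

$$D_j=\{v_j\in E_{t_{j+1}-1},\ \ v_j\notin E_{\max W_{j+1}}\}$$

be the event that $v_j$ is discarded during $W_{j+1}$.

**Lemma 1.** *The windows can be chosen so that the average of $n_t$ over $W_j$ is at most $n+j-1$ for every $j$, and*

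$$P_j(D_j)\le\alpha_j:=2BL_{j+1}/L_j\qquad(j<r).$$

*Proof.* Suppose $W_j$ has been chosen, and put $b=n+j-1$. The interval $W_j\setminus\{t_j\}$ contains

$$\lfloor(L_j-1)/L_{j+1}\rfloor\ge L_j/L_{j+1}-1$$

disjoint intervals of length $L_{j+1}$. At most $bL_j/((b+1)L_{j+1})$ of them have average budget above $b+1$. The number remaining is therefore at least

$$\frac{L_j}{(b+1)L_{j+1}}-1\ \ge\ \frac{L_j}{2BL_{j+1}}=\frac1{\alpha_j}.$$

The solution $v_j$ is discarded at most once. Hence, in one of the remaining intervals, it is discarded with $P_j$-probability at most $\alpha_j$. Choose that interval as $W_{j+1}$. □

**Lemma 2.** *For $j<r$, we have $P_r(v_j\in E_{t_{j+1}-1})\ge1-\delta$. If also $\ln L_j\ge KL_{j+1}$, then $P_r(D_j)\le\varepsilon$.*

*Proof.* The functions $y_j$ and $y_r$ differ only at solutions $u_t$ with $t\in W_{j+1}$. The laws of the history before $t_{j+1}$ thus agree, and

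$$P_r(v_j\in E_{t_{j+1}-1})=P_j(v_j\in E_{t_{j+1}-1})\ge P_j(v_j\in E_T)\ge1-\delta.$$

On the history through the end of $W_{j+1}$, the likelihood ratio is

$$\Lambda=\frac{dP_r}{dP_j}=\prod_i e^{\mu_i\xi_i-\mu_i^2/2}.$$

The product runs over the at most $BL_{j+1}$ samples taken in $W_{j+1}$. Here $\xi_i$ is the observation standardized under $P_j$. The standardized mean shift $\mu_i$ is determined before that observation and satisfies $|\mu_i|\le rd$. The exponential martingale $\prod_i e^{2\mu_i\xi_i-2\mu_i^2}$ has mean one under $P_j$, so

$$\mathbb E_j\Lambda^2\le e^{BL_{j+1}r^2d^2}.$$

By the Cauchy–Schwarz inequality and $L_j\ge e^{KL_{j+1}}$,

$$P_r(D_j)^2\le\alpha_je^{BL_{j+1}r^2d^2}\le2BL_{j+1}e^{-2BL_{j+1}}\varepsilon^{2L_{j+1}}\le\varepsilon^2.\qquad\square$$

We now choose the lengths. Put $\lambda_j=\ln^{(j-1)}T$, and suppose $\lambda_h\ge16K^2$ for some $h\le r$. Set

$$L_1=T,\qquad L_j=\lfloor\lambda_j/(2K)\rfloor\quad(2\le j\le h).\tag{A.1}$$

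For $j\le h$, we have $L_j\ge\lambda_j/(4K)\ge\sqrt{\lambda_j}$. Consequently,

$$\ln L_j\ge\lambda_{j+1}/2\ge KL_{j+1}\qquad(j<h).\tag{A.2}$$

Since $K\ge2B$, this gives $L_j\ge2BL_{j+1}$ for $j<h$. Also $L_h\ge4K\ge2B$.

### A.2. Part (b)

Take $\varepsilon=1/r$ and $h=r$ in (A.1). Since $t_r\in W_{j+1}$, Lemma 2 and (A.2) give

$$P_r(v_j\in E_{t_r})\ge1-\delta-\varepsilon\qquad(j<r).$$

Reliability gives $P_r(v_r\in E_{t_r})\ge1-\delta$. The solutions $v_1,\dots,v_r$ are distinct, so

$$m\ge\mathbb E_r|E_{t_r}|\ge r(1-\delta)-1.$$

### A.3. Part (a)

Write $\ell=\ln^{(m)}T$. If $n>\ell/d^2$, then $Q\le\Phi(-(2-\sqrt2)\sqrt\ell)=o(1)$ and the claim is immediate. Assume therefore that $n\le\ell/d^2$.

Take $r=m+1$ and $\varepsilon=1/\ell$. Then $B,K=O(\ell)$, so $\lambda_m=e^\ell\ge16K^2$ for large $T$. Use (A.1) with $h=m$, and set $L_r=1$. Thus $W_r=\{\tau\}$ for some iteration $\tau$ with $n_\tau\le n+m$.

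Let $F=\{E_{\tau-1}=\{v_1,\dots,v_m\}\}$. Apply both assertions of Lemma 2 for $j<m$, and its first assertion for $j=m$. A union bound gives

$$P_r(F)\ge1-m\delta-m\varepsilon.\tag{A.3}$$

On $F$, the optimum $v_r$ can be stored only if some $v_j$ with $j\le m$ is discarded in iteration $\tau$. In that case $D_j$ occurs. Since $P_r(D_j)\le\varepsilon$ for $j<m$,

$$\delta\ge P_r(F)-P_r(F\cap D_m)-m\varepsilon.\tag{A.4}$$

The functions $y_m$ and $y_r$ differ only at $v_r$, where $y_r$ is lower by $2\Delta$. Let $\bar Y$ be the mean of the first $n+m$ observations in the sequence of $v_r$, whether or not the policy reads them. Put

$$Z=\sqrt{n+m}\,\frac{y_m(v_r)-\bar Y}{\sigma},\qquad\mu=2d\sqrt{n+m}.$$

Under $P_r$, the variable $Z$ has law $\mathcal N(\mu,1)$ and is independent of $F$.

The event $D_m$ is determined by these $n+m$ observations, the sequences of the other solutions, and the policy's randomization. On these data, $dP_r/dP_m=e^{\mu Z-\mu^2/2}$. For any $\theta$, this ratio is at most $e^{\theta^2/2}$ on $\{Z\le\theta\}$. Hence

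$$P_r(F\cap D_m)\le P_r(F)\,\Phi(\mu-\theta)+\alpha_me^{\theta^2/2}.\tag{A.5}$$

Choose $\theta=\sqrt{2\ln(\varepsilon/\alpha_m)}$, which makes the last term equal to $\varepsilon$. We have $\alpha_m=2B/L_m$ and $e^\ell/(4K)\le L_m\le e^\ell$. Thus $\theta$ is well defined for large $T$, and $\theta=\sqrt{2\ell}-o(1)$.

Put $Q'=\Phi(\theta-\mu)$. Combining (A.3)–(A.5) gives

$$\delta\ge(1-m\delta)Q'-(2m+1)\varepsilon,$$

and so $\delta\ge Q'/(1+mQ')-o(1)$.

It remains to show that $Q'=Q+o(1)$ uniformly in $n$. If $n\ge\sqrt\ell$, then $\mu=2d\sqrt n+o(1)$. If $n<\sqrt\ell$, then both $Q$ and $Q'$ are $1-o(1)$. This proves (a). □

## Appendix B. Proof of Theorem 1(c)

Use the observation sequences of Appendix A. At least $T/2$ iterations have $n_t\le2n$. From these, form groups $G_1,\dots,G_M$, each entirely before the next and each of size $q=\lfloor T/(2M)\rfloor\ge T/(4M)$.

Choose $t_i\in G_i$ uniformly and independently. Let $\bar P_j$ be the mixture law in which $y(u_{t_i})=-i\Delta$ for $i\le j$, and $y=0$ elsewhere. The events

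$$S_j=\{E_T=\{u_t\}\text{ for some }t\in G_j\}$$

are disjoint, and reliability gives $\bar P_j(S_j)\ge1-\delta$.

The event $S_j$ occurs exactly when the single slot holds such a $u_t$ after iteration $\max G_j$ and never changes afterward. Until it changes, a solution $u_{t'}$ from a later group can be sampled only in iteration $t'$. Thus $S_j$ depends on the sequence of such a solution only through its first $n_{t'}$ observations.

After this truncation, the data have the same law under $\bar P_j$ and $\bar P_M$, except in groups $i>j$. Different groups are independent under both laws. In group $i>j$, the likelihood ratio is $q^{-1}\sum_{t\in G_i}\Lambda_t$, where $\Lambda_t$ is the ratio for shifting the $n_t$ observations of $u_t$ by $-i\Delta$. Under $\bar P_j$, the $\Lambda_t$ are independent, with mean one and variance

$$e^{n_ti^2d^2}-1\le e^{2nM^2d^2}.$$

By the Cauchy–Schwarz inequality, the total variation distance for this group is at most $e^{nM^2d^2}/(2\sqrt q)$. Summing over the groups gives

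$$\bar P_M(S_j)\ge1-\delta-M^{3/2}e^{nM^2d^2}/\sqrt T.$$

Now sum over $j$ and use $\sum_j\bar P_M(S_j)\le1$. □

## Appendix C. Proof of Theorem 2

The storage and budget bounds follow by counting. We bound the probability that $x^*$ is not stored at its first appearance, in iteration $\tau$, or is discarded later. The event $\{\tau=t\}$ is determined before the samples of iteration $t$ are drawn.

Suppose $x^*$ and another solution each receive $a$ fresh samples. Conditionally on the past, the normal tail bound gives

$$P(\text{the other solution has the smaller mean})\le e^{-ad^2/4}.\tag{C.1}$$

For a batch collected over several iterations, we regard the whole batch as drawn when its collection begins and revealed gradually. Tail bounds then apply even if the collection is interrupted.

**Promotions.** A *level-$j$ duel* starts at the end of an iteration in which a solution enters slot $j$, provided slot $j+1$ is then occupied. Slot $j+1$ receives solutions only from slot $j$. While the occupant of slot $j$ remains, the occupant of slot $j+1$ can therefore leave but cannot be replaced.

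Any $A_j$ consecutive iterations contain exactly $R_j$ with $t\equiv2^{j-1}\pmod{2^j}$. Thus a comparison in Step 4 uses $R_js$ samples of each of the two solutions that started the duel. By (C.1), any given duel involving $x^*$ eliminates it with conditional probability at most $e^{-3R_j}$.

During its first stay in the archive, $x^*$ takes part in at most one level-$j$ duel from slot $j$. It takes part in at most $A_{j+1}$ from slot $j+1$, because at most one starts per iteration. This also holds when $j+1=m$, since $A_m\ge R_m\ge T$.

We have $R_j\ge j+1\ge2$, and therefore

$$1+A_{j+1}\le1+2^{R_j}(e^{R_j}+1)\le e^{2R_j}.$$

Since $R_{j+1}\ge R_j+1$, the probability of elimination in Step 4 is at most

$$\sum_{j<m}(1+A_{j+1})e^{-3R_j}\le\sum_{j\ge1}e^{-R_j}\le2e^{-R_1}\le\gamma.\tag{C.2}$$

**Screening and short tests.** Screening in iteration $\tau$ involves at most $k-1$ comparisons with $x^*$. The first branch of Test I involves $x^*$ at most once as nominee and $a_0-1$ times as occupant. By (C.1), the probability that any of these comparisons fails is at most

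$$(k+a_0)e^{-s_0d^2/4}\le\gamma.\tag{C.3}$$

**Part (a).** Let $H_t$ be the event that a solution $v$ enters slot 1 in iteration $t$ and its batch of $a_0s_0$ monitoring samples satisfies

$$|\hat y(v)-y(v)|>\frac{\sigma}{c\sqrt{s_1}}.$$

Then

$$P(H_t)\le2\exp\Big(-\frac{a_0}{2s_1c^2}\Big)\le2e^{-c^2}=\frac{2\gamma^2}{A_1^2}.$$

The occupant that $x^*$ meets entered no earlier than iteration $\tau-A_1$, and $x^*$ itself enters in iteration $\tau$. It therefore suffices to exclude $H_t$ for $\tau-A_1\le t\le\tau$.

If the search is decoupled, condition on its randomization and all its screening samples. This fixes $\tau$ and leaves the bound on $P(H_t)$ valid. If $m=1$, take a union bound over all $t\le T$ instead, noting that $T\le A_1$. In either case the excluded events have total probability at most

$$(A_1+1)\,2\gamma^2/A_1^2\le\gamma,\tag{C.4}$$

because $A_1\ge4$.

Outside these events, suppose $x^*$ is the occupant and a nominee $u$ satisfies (1). Then

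$$\bar Y_u<y(x^*)+\Delta-\frac{c\sigma}{\sqrt{s_1}}\le y(u)-\frac{c\sigma}{\sqrt{s_1}}.$$

Such a deviation of $\bar Y_u$ has conditional probability at most $e^{-c^2/2}=\gamma/A_1$. There are at most $A_1$ challenges during the stay, so they contribute at most $\gamma$.

Suppose instead that $x^*$ is the nominee in iteration $\tau$ and the second branch applies. Outside the excluded events, the right side of (1) is at least

$$y(x^*)+2\Delta-\frac{\sigma(c+2/c)}{\sqrt{s_1}}\ \ge\ y(x^*)+\frac{z\sigma}{\sqrt{s_1}}.$$

Rejection thus contributes at most $\Phi(-z)$. Adding (C.2)–(C.4) proves (a).

**Part (b).** The difference in (2) has standard deviation at most $\omega=\sigma\sqrt{2/s_2}$. If $v=x^*$, its mean is at least $\Delta$. Each of the at most $A_1$ challenges then succeeds with conditional probability at most $\Phi(-c)\le\gamma/A_1$.

If $u=x^*$, the mean is at most $-\Delta$. The threshold exceeds it by at least

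$$2\Delta-c\omega=\omega\,(d\sqrt{2s_2}-c)\ge z\omega,$$

so rejection has conditional probability at most $\Phi(-z)$. These bounds hold given any past, and hence for any search rule. Adding (C.2) and (C.3) proves (b). □

## Appendix D. Proof of Corollary 1

(a) Write $\ell=\ln^{(m)}T$. Theorem 1(a) gives $Q\le\delta/(1-m\delta)+o(1)$. Since $\delta<1/(m+1)$, the constant on the right lies in $(0,1)$. Applying $\Phi^{-1}$ gives the lower bound.

For the upper bound, take $\gamma=1/\ell$ and $z=\Phi^{-1}(1-\delta+4\gamma)$. For large $T$, the number $z$ is finite and positive, and Theorem 2 gives $\mathrm{PL}\le\delta$. The parameters satisfy

$$R_1=\lceil e^\ell\rceil,\qquad c=\sqrt{2\ell}+o(1),\qquad a_0=O(\ell^3),\qquad s_0=O(\ln\ell).$$

The budget $n$ in Theorem 2(a) therefore satisfies $2d\sqrt n=\sqrt{2\ell}+\Phi^{-1}(1-\delta)+o(1)$. The budget in Theorem 2(b) is $(2+o(1))\ell/d^2$.

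(b) For the upper bound, use Theorem 2(b) with $m=\log^*T$, $\gamma=\delta/8$ and $z=\Phi^{-1}(1-\delta/2)$. Since $\ln^{(m-1)}T\le e$, the budget is bounded in terms of $k,d,\delta$ alone.

For the lower bound, let $g=\lceil7\ln\log^*T\rceil$ and $r=\log^*T-g$. From $\ln^{(\log^*T-1)}T>1$ and the inequality $e^x\ge ex$, we obtain

$$\ln^{(r-1)}T>e^g\ge(\log^*T)^7.$$

In Theorem 1(b), $K=O((\log^*T)^3)$. Its hypothesis thus holds for large $T$, and $m^*\ge(1-\delta)r-1$.

(c) Let $M=\lfloor\sqrt{\ln T/(4nd^2)}\rfloor$. If $M=0$, the claim is trivial. Otherwise, for large $T$, Theorem 1(c) gives

$$1-\delta\le\frac1M+M^{3/2}T^{-1/4}=O\big(\sqrt{n/\ln T}\big).\qquad\square$$
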